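\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}{Algorithm}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{A sampled inexact Levenberg--Marquardt method with the optimal convergence rate for constrained nonsmooth equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a variant of the inexact Levenberg--Marquardt method with feasible inexact projections in which Jacobians are taken at randomly perturbed points. The feasible set is any closed convex set, solutions may be nonisolated, and an error bound is required only at feasible points. Smoothness is replaced by an integrability condition that holds for all differences of convex functions and all locally Lipschitz semialgebraic maps, and that does not imply semismoothness. Almost surely, the method reaches accuracy $\varepsilon$ within $(\ell+o(1))\log(1/\varepsilon)/\log\log(1/\varepsilon)$ evaluations, where $\ell$ is determined by the ranks of the limiting Jacobians and is at most the number of unknowns. No deterministic or randomized method improves this bound, not even its leading constant.
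\end{abstract}

\section{Introduction}

We consider the problem of finding $x\in\R^n$ such that
\begin{equation}\label{prob}
x\in C,\qquad f(x)=0,
\end{equation}
where $f:\Omega\to\R^m$ is locally Lipschitz on an open set $\Omega\subset\R^n$ and $C\subset\Omega$ is closed and convex. Its solution set is denoted by $C^*$. Systems of inequalities, complementarity problems and absolute value equations have this form. Newton's method converges superlinearly at a semismooth zero with nonsingular generalized Jacobians \cite{QS}; see \cite{OF} for constrained problems. Nonsingularity excludes nonisolated solutions, and the usual substitute for it is an error bound.

The projected inexact Levenberg--Marquardt method computes $d_k$ from
\begin{equation}\label{lm}
(V_k^TV_k+\mu_kI_n)d_k=-V_k^Tf(x_k)+r_k,\qquad V_k\in\partial f(x_k),
\end{equation}
with a small residual $r_k$, and then projects $x_k+d_k$ onto $C$. For smooth $f$, see \cite{KYF} for exact projections and \cite{GGO} for inexact ones. De Oliveira and Oliveira \cite{OO} state convergence of order $1+\sigma/2$, for a parameter $\sigma\in(0,1)$, under a bound on $r_k$ and the following conditions for all $x,y$ near a solution $x_*$:
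\begin{itemize}
\item[\textbf{(H1)}] $\|f(y)-f(x)-V(y-x)\|\le\tau\|y-x\|^{1+p}$ for every $V\in\partial f(x)$;
\item[\textbf{(H2)}] $\omega\dist_{C^*}(x)\le\|f(x)\|$.
\end{itemize}
Both conditions are restrictive. For $p>0$, (H1) makes $f$ differentiable near $x_*$. Condition (H2) is imposed also outside $C$, so it forces every nearby zero of $f$ to be feasible \cite{BFHIY}. With weaker error bounds, the rates obtained for projected Levenberg--Marquardt methods in \cite{BFHIY,BFHRS} are R-linear, even though $f$ is smooth there.

Superlinear results for nonsmooth problems with nonisolated solutions use more structure. Examples are the approximation assumptions of the LP-Newton method \cite{FFH}, smoothness along a manifold \cite{HTPW}, and the convexity of the sets in an intersection problem \cite{Pang}. The work closest to ours is that of Charisopoulos and Davis \cite{CD}. They obtain order $1+p$ every $n$ evaluations, assuming an error bound and an estimate like (H1) that is uniform over the solutions $y$. For an isolated solution they also allow plain semismoothness, without an explicit rate. Their uniform estimate can fail for convex $f$.

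In this paper we require the error bound only on $C$, and we replace (H1) by the condition that
\[
y\mapsto\frac{\|f(y)+f'(y)(\bar x-y)\|}{\|y-\bar x\|^{n+1}}
\]
is integrable around each solution $\bar x$ near $x_*$. No uniformity in $\bar x$ and no regularity of $C$ is needed. Our method takes the usual projected steps while they are fast. Afterwards it takes Levenberg--Marquardt steps on shrinking subspaces, with Jacobians sampled at random points, and it is safeguarded by a direct search.

Let $N(\varepsilon)$ be the number of evaluations made before an iterate lies within $\varepsilon$ of $C^*$, including those of the safeguard. Theorem~\ref{main} shows that, almost surely,
\begin{equation}\label{rate}
N(\varepsilon)\le(\ell+o(1))\,\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\qquad(\varepsilon\to0),
\end{equation}
with $\ell\in\{1,\dots,n\}$ defined in \eqref{ell}. Thus the error after $N$ evaluations is at most $N^{-(1-o(1))N/\ell}$. Theorem~\ref{lower} gives the reverse inequality for every method and every $\ell$. Under (H1) and (H2), the method keeps the order $1+\sigma/2$, for all $\sigma\in(0,2p]$. We are not aware of an earlier superlinear result under our assumptions, nor of an earlier determination of the rate \eqref{rate}, even for convex $f$.

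Several ingredients come from other work. The alternative that an evaluation yields either a small residual or a new independent direction is from \cite{CD}, as is the coupling with a linearly convergent fallback. Differentiating at random nearby points is the idea of gradient sampling \cite{BLO}. For convex functions of one variable, charging slow Newton steps to changes of slope appears in \cite{Rad}. Proposition~\ref{markov} is the argument used to bound sampling weights in $\ell_1$ regression \cite{DDHKM}. Here it resolves the main difficulty of the analysis, which is that the limit point depends on all future samples.

Section~\ref{s2} contains definitions and two auxiliary results. Section~\ref{s3} presents the method and its local analysis. Section~\ref{s4} proves the lower bound, and Section~\ref{s5} concludes.

\section{Notations and definitions}\label{s2}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $B_\delta(x)$ for a closed ball, and $|B|$ for Lebesgue measure. The distance to a set $S$ is $\dist_S$, and $P_S$ is the orthogonal projection onto a closed convex set $S$. By Rademacher's theorem, $f'$ exists almost everywhere. The set of limits of $f'(y)$ as $y\to x$ is $\partial_Bf(x)$, and its convex hull is the Clarke Jacobian $\partial f(x)$. We put
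\begin{equation}\label{ell}
\ell(x):=\min\Big\{n,\ n+1-\min_{V\in\partial_Bf(x)}\rank V\Big\}.
\end{equation}
An \emph{evaluation} at $y$ returns $f(y)$ and $V(y)\in\partial f(y)$, where $V(\cdot)$ is a Borel selection equal to $f'$ almost everywhere.

\begin{definition}
Let $h$ be a Lipschitz map near $\bar x\in\R^n$, and put $D_h(y):=\|h(\bar x)-h(y)-h'(y)(\bar x-y)\|$. We call $h$ \emph{Dini-semismooth} at $\bar x$ if, for some $\delta>0$,
\begin{equation}\label{dini}
\int_{B_\delta(\bar x)}\frac{D_h(y)}{\|y-\bar x\|^{n+1}}\,dy<\infty .
\end{equation}
\end{definition}

This property can be checked componentwise and is preserved by linear combinations.

\begin{proposition}\label{class}
Let $h$ be Lipschitz near $\bar x$.
\begin{itemize}
\item[(a)] If $h$ is a convex function, or if $D_h(y)=O(\|y-\bar x\|^{1+p})$ for some $p>0$, then $h$ is Dini-semismooth at $\bar x$.
\item[(b)] If $h$ is Dini-semismooth at $\bar x$, then $Q_s(w):=(h(\bar x+sw)-h(\bar x))/s$ converges as $s\downarrow0$, uniformly over unit vectors $w$.
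\end{itemize}
\end{proposition}

\begin{proof}
For almost every unit vector $w$, the locally Lipschitz map $s\mapsto Q_s(w)$ has a derivative of norm $D_h(\bar x+sw)/s^2$ at almost every $s\in(0,\delta]$. In polar coordinates, the integral in \eqref{dini} is therefore the integral over the unit sphere of the total variation of this map on $(0,\delta]$. For convex $h$ the map is monotone and bounded by the Lipschitz constant. This proves the first case of (a), and the second is immediate.

In (b), the variation is finite for almost every $w$, so $Q_s(w)$ converges on a dense subset of the sphere. The maps $Q_s$ have a common Lipschitz constant, so they converge uniformly.
\end{proof}

\begin{remark}
By (a), condition \eqref{dini} holds under (H1) with $p>0$. It holds for locally Lipschitz semialgebraic maps, which are semismooth of some positive order \cite{BDL}. It also holds when the components are locally differences of convex functions. This last class contains all $C^2$ maps and is closed under composition \cite{Har}.

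Condition \eqref{dini} does not imply semismoothness. Let $E=\bigcup_{j\ge1}[2^{-j},2^{-j}+4^{-j}]$ and $h(x)=x+\int_0^x\mathbf 1_E$. At $\bar x=0$ we have $D_h(y)=|y|\mathbf 1_E(y)+O(y^2)$. Hence \eqref{dini} holds, but $D_h(y)\ne o(|y|)$.
\end{remark}

The next result is a Markov inequality that holds for all reference points $u$ at once.

\begin{proposition}\label{markov}
Let $h$ be Lipschitz on a ball $B\subset\R^n$. Put $A_y(u):=h(y)+h'(y)(u-y)$ and $\psi(u):=|B|^{-1}\int_B\|A_y(u)\|\,dy$. For every $s>0$,
\[
\big|\{y\in B:\ \|A_y(u)\|>s\,\psi(u)\text{ for some }u\in\R^n\}\big|\le\frac{n+1}{s}\,|B| .
\]
\end{proposition}

\begin{proof}
The maps $y\mapsto A_y(u)$, $u\in\R^n$, span a subspace of dimension at most $n+1$ of the vector-valued space $L^1(B,dy/|B|)$. By Auerbach's lemma \cite[Proposition 1.c.3]{LT}, a finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. Let $(\varphi_i)$ be such a basis, and put $\Phi(y)=\sum_i\|\varphi_i(y)\|$.

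The coordinates of $y\mapsto A_y(u)$ have modulus at most $\psi(u)$. Hence, outside one null set, $\|A_y(u)\|\le\Phi(y)\psi(u)$ for all rational $u$, and by continuity for all $u$. The mean of $\Phi$ is at most $n+1$, so Markov's inequality gives the claim.
\end{proof}

\section{Sampled inexact Levenberg--Marquardt method with feasible inexact projections}\label{s3}

We use the same inexact projections as \cite{GGO,OO}.

\begin{definition}
For $\zeta\ge0$, the symbol $P_C(x,\zeta)$ denotes any $z\in C$ such that $\langle x-z,y-z\rangle\le\zeta$ for all $y\in C$.
\end{definition}

\begin{proposition}[{\cite[Proposition 1]{GGO}}]\label{proj}
For all $x,y\in\R^n$, we have $\|P_C(x,\zeta)-P_C(y)\|\le\|x-y\|+\sqrt\zeta$.
\end{proposition}

Problem \eqref{prob} is equivalent to $F(y)=0$, where $F:=(f,\dist_C)$. From now on,
\[
A_y(u):=F(y)+F'(y)(u-y).
\]
The sampled iterations work at a scale $t_k>0$, with the parameters
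\[
\nu_k:=\frac1{k+32},\qquad \beta_k:=\log(k+32),\qquad \gamma_k:=\beta_k^{-6},\qquad q_k:=\min\{\tfrac12,\ \nu_k\gamma_k^{-6n-3}\}.
\]
Note that $q_k\ge16\nu_k$. In such an iteration, each evaluation at a point $y$ is accompanied by one projection $z=P_C(y,\nu_k^4t_k^2)$. If $\|y-z\|>\nu_kt_k$, we set
\[
\hat F(y):=\begin{pmatrix}f(y)\\ \|y-z\|\end{pmatrix},\qquad
\hat V(y):=\begin{pmatrix}V(y)\\ (y-z)^T/\|y-z\|\end{pmatrix}.
\]
Otherwise we use the same formulas with zero last rows. Put $\hat A_y(u):=\hat F(y)+\hat V(y)(u-y)$. Then
\begin{equation}\label{inex}
\|\hat F(y)-F(y)\|\le\nu_kt_k,\qquad
\|\hat A_y(u)\|\le\|A_y(u)\|+\nu_k\big(t_k+2\|u-y\|\big),
\end{equation}
where the second bound holds whenever $F'(y)$ exists and $V(y)=f'(y)$. This is clear if the last rows are zero. If they are not, Proposition~\ref{proj} gives $\|z-P_C(y)\|\le\nu_k^2t_k$. So $y\notin C$, and the last row of $\hat V(y)$ is within $2\nu_k$ of the gradient $(y-P_C(y))/\dist_C(y)$ of $\dist_C$. Both bounds follow.

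\medskip\hrule
\begin{algorithm}\label{alg}\textbf{Sampled ILMM-IP}
\begin{description}
\item[Step 0.] Choose $\sigma\in(0,2]$ and $x_0\in C$ with $f(x_0)\neq0$. Set $\Lambda=\max\{n,-\log\|f(x_0)\|\}$, $R=80\Lambda^2$ and $k=0$. Let $\mathcal G\subset B_{2\Lambda}(0)$ be a finite $1/(4\Lambda)$-net of this ball, depending only on $n$ and $\Lambda$.

\item[Step 1 (projected step).] Put $\rho_k=\|f(x_k)\|$, and \textbf{stop} if $\rho_k=0$. With $V_k=V(x_k)$ and $\mu_k=\rho_k^\sigma$, solve \eqref{lm} with $\|r_k\|\le\mu_k\rho_k$. Let $z_k=P_C(x_k+d_k,\mu_k\rho_k^2)$. If
\begin{equation}\label{test}
\|z_k-x_k\|\le\Lambda\rho_k\quad\text{and}\quad\|f(z_k)\|\le\Lambda\rho_k^{1+\sigma/2},
\end{equation}
set $x_{k+1}=z_k$, increase $k$ by one and repeat Step 1. Otherwise set $k_0=k$, $c_k=x_k$ and $t_k=\rho_k$.

\item[Step 2 (sampled steps).] Set $t_{k+1}=q_kt_k$, $u_0=c_k$ and $W_0=\R^n$. For $j=0,1,\dots$:
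\begin{itemize}
\item[(a)] Draw $v_j$ uniformly from $u_j+(W_j\cap B_{t_k}(0))$, and then $y_j$ uniformly from $B_{\gamma_k^2t_k}(v_j)$. Evaluate at $y_j$.
\item[(b)] If $j=0$ and $\|\hat F(y_0)\|>4\Lambda t_k$, go to Step 3.
\item[(c)] If $\|\hat F(y_j)\|\le\gamma_kt_k$, set $c_{k+1}=v_j$ and go to Step 4.
\item[(d)] With $M=\hat V(y_j)P_{W_j}$, find $d\in W_j$ such that
\begin{equation}\label{sub}
(M^TM+\nu_kI_n)d=-M^T\hat A_{y_j}(u_j)+r,\qquad\|r\|\le\nu_kt_k .
\end{equation}
Set $u_{j+1}=u_j+d$. Let $W_{j+1}$ be spanned by the eigenvectors of $M^TM$ in $W_j$ with eigenvalue at most $\gamma_k^4$.
\item[(e)] If $W_{j+1}=W_j$ or $\|u_{j+1}-c_k\|>Rt_k$, go to Step 3. Otherwise, if $W_{j+1}=\{0\}$, set $c_{k+1}=u_{j+1}$ and go to Step 4.
\end{itemize}

\item[Step 3 (search).] Set $c=c_k$. While $\rho:=\|\hat F(c)\|>t_{k+1}/2$, replace $c$ by a point $c'\in c+\rho\,\mathcal G$ with $\|\hat F(c')\|\le\rho/2$, keeping the computed value $\hat F(c')$. Then set $c_{k+1}=c$.

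\item[Step 4.] Set $x_{k+1}=P_C(c_{k+1},t_{k+1}^2)$, increase $k$ by one and go to Step 2.
\end{description}
\end{algorithm}
\hrule\medskip

\begin{remark}
The iterates $x_k$ are feasible, but Steps 2 and 3 may evaluate $f$ at nearby points of $\Omega\setminus C$. Step 2 makes at most $n$ evaluations, because the dimension of $W_j$ decreases. No Lipschitz or error bound constant has to be known. All inexact choices are arbitrary, provided they are measurable and do not depend on future samples.
\end{remark}

The local analysis uses the following assumptions.
\begin{itemize}
\item[\textbf{(A0)}] $x_*\in C^*$, and $f$ is $L$-Lipschitz on a neighborhood of $B_\delta(x_*)\subset\Omega$.
\item[\textbf{(A1)}] There is $\omega>0$ such that $\omega\dist_{C^*}(x)\le\|f(x)\|$ for all $x\in C\cap B_\delta(x_*)$.
\item[\textbf{(A2)}] $f$ is Dini-semismooth at each point of $C^*\cap B_\delta(x_*)$.
\end{itemize}
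Applying (A1) at $P_C(y)$ gives $\dist_{C^*}(y)\le(1+(1+L)/\omega)\|F(y)\|$ on $B_\delta(x_*)$. Moreover, $\Lambda\to\infty$ as $x_0\to x_*$. So for $x_0$ close to $x_*$ we have $\rho_0=e^{-\Lambda}$ and, on $B_\delta(x_*)$,
\begin{equation}\label{lam}
F\text{ is $\Lambda$-Lipschitz},\qquad\|\hat V(y)\|\le\Lambda,\qquad\dist_{C^*}(y)\le\Lambda\|F(y)\| .
\end{equation}
Below, $K$ denotes positive constants that depend only on $n$ and $\Lambda$ and may change from line to line.

\begin{lemma}\label{search}
Suppose that \eqref{lam} holds and that the ball of radius $5\Lambda\|F(c_k)\|$ around $c_k$ lies in $B_\delta(x_*)$. Then Step 3 stays in that ball, makes at most $K\log(2+\|F(c_k)\|/t_{k+1})$ evaluations, and ends with $\|F(c_{k+1})\|\le t_{k+1}$.
\end{lemma}

\begin{proof}
By \eqref{inex}, $\|\hat F-F\|\le t_{k+1}/16$, which is less than $\rho/8$ inside the loop. Hence there is a solution within $2\Lambda\rho$ of $c$. Some $c'\in c+\rho\,\mathcal G$ is within $\rho/(4\Lambda)$ of this solution, and then $\|\hat F(c')\|\le\rho/4+\rho/8$. Thus each pass succeeds, halves $\rho$, and stays within $2\Lambda\rho$ of the current point.

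If the loop is entered, the first value of $\rho$ is at most $\frac87\|F(c_k)\|$. The total displacement is then at most $\frac{32}7\Lambda\|F(c_k)\|$. The bound on the number of evaluations follows from the halving. On exit, $\|F(c)\|\le t_{k+1}/2+t_{k+1}/16$.
\end{proof}

We call iteration $k\ge k_0$ \emph{admitted} if it does not leave Step 2 through (b). Since $\|y_0-c_k\|\le2t_k$, \eqref{inex} and \eqref{lam} give
\begin{equation}\label{adm}
\|F(c_k)\|\le t_k\ \Longrightarrow\ k\text{ is admitted}\ \Longrightarrow\ \|F(c_k)\|\le7\Lambda t_k .
\end{equation}
Define
\[
K_0=\Lambda(R+8),\quad K_1=2(5\Lambda K_0+R+1),\quad K_2=35\Lambda^2+K_1+2,\quad \mathcal B_k=B_{K_2t_k}(c_k).
\]

\begin{lemma}\label{conv}
Suppose that (A0) and (A1) hold and that $x_0\in C$ is close enough to $x_*$. Then Algorithm~\ref{alg} is well defined. Unless it stops at a solution, $\{x_k\}$ converges to some $\bar x\in C^*\cap B_\delta(x_*)$. If Step 1 is never left, the convergence has Q-order $1+\sigma/2$. Otherwise, for all $k\ge k_0$, we have $\mathcal B_k\subset B_\delta(x_*)$ and
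\begin{equation}\label{tail}
\|F(c_{k+1})\|\le K_0t_k,\qquad\|c_k-\bar x\|\le5\Lambda\|F(c_k)\|+K_1t_k .
\end{equation}
\end{lemma}

\begin{proof}
We may assume that $\Lambda\rho_0^{\sigma/2}\le1/2$. Then every step accepted in \eqref{test} at least halves $\rho_k$, and these steps have total length at most $2\Lambda\rho_0$. If there are infinitely many of them, $x_k$ converges to a solution $\bar x$, and
\[
\|x_{k+1}-\bar x\|\le2\Lambda\rho_{k+1}\le2\Lambda^2(L\|x_k-\bar x\|)^{1+\sigma/2}.
\]

Now let $k\ge k_0$, and note that $\|F(c_{k_0})\|=t_{k_0}\le\rho_0$. An iteration without Step 3 is admitted and moves $c_k$ by at most $(R+1)t_k$, so $\|F(c_{k+1})\|\le K_0t_k$ by \eqref{adm}. For an iteration with Step 3 we use Lemma~\ref{search}. In both cases,
\[
\|F(c_{k+1})\|\le K_0t_k,\qquad\|c_{k+1}-c_k\|\le5\Lambda\|F(c_k)\|+(R+1)t_k .
\]
Recall that $t_{k+1}\le t_k/2$. By induction, the balls $\mathcal B_k$, which contain all samples, and the balls of Lemma~\ref{search} lie within $\Pi(\Lambda)e^{-\Lambda}$ of $x_0$, for a fixed polynomial $\Pi$. For $x_0$ close to $x_*$ they lie in $B_\delta(x_*)$, which justifies the use of \eqref{lam} at each stage.

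Summing the displacements shows that $c_k$ converges to a zero $\bar x$ of $F$, and gives \eqref{tail}. Finally, $\|x_k-\bar x\|\le\|c_k-\bar x\|+t_k$ by Proposition~\ref{proj}.
\end{proof}

It remains to prove that Step 3 is rare. In the next two lemmas we assume (A0)--(A2), take $x_0$ as in Lemma~\ref{conv}, and consider runs that leave Step 1. We discard the null event that, at some sample $y_j$, $F$ is not differentiable or $V(y_j)\ne f'(y_j)$. By \eqref{adm} and \eqref{tail},
\begin{equation}\label{near}
B_{2t_k}(\bar x)\subset\mathcal B_k\subset B_{2K_2t_k}(\bar x)\qquad\text{if $k$ is admitted.}
\end{equation}
Define
\[
\psi_k(u):=\frac1{|\mathcal B_k|}\int_{\mathcal B_k}\|A_y(u)\|\,dy,\qquad
\phi_k(w):=\frac1{|\mathcal B_k|}\int_{\mathcal B_k}\|F'(y)w\|\,dy .
\]
These functions are determined before iteration $k$ draws its samples. We call iteration $k$ \emph{exceptional} if at least one of the following occurs:
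\begin{itemize}
\item[(E1)] for some $j$ and some $u\in\R^n$, $\|A_{y_j}(u)\|>\gamma_k^{-2n-1}\psi_k(u)$;
\item[(E2)] for some $j$, $\psi_k(v_j)\le\beta_k^{-5}t_k$ and $W_j$ contains a unit vector $w$ with $\phi_k(w)\ge\beta_k^{-1}$;
\item[(E3)] $k$ is admitted and $\psi_k(\bar x)>\nu_k\beta_k^2t_k$.
\end{itemize}

\begin{lemma}\label{few}
Almost surely, only $O(k/\log^2k)$ of the first $k$ iterations are exceptional.
\end{lemma}

\begin{proof}
Given the past, $y_j$ is uniform on a ball that occupies the fraction $(\gamma_k^2/K_2)^n$ of $\mathcal B_k$. By Proposition~\ref{markov}, (E1) has probability at most $K\gamma_k$.

For (E2), condition on the history before $v_j$ is drawn, and suppose that a vector $w$ as in (E2) exists. From $A_y(v+sw)-A_y(v)=sF'(y)w$ we obtain
\[
|s|\,\phi_k(w)\le\psi_k(v)+\psi_k(v+sw).
\]
So the set $\{\psi_k\le\beta_k^{-5}t_k\}$ meets each line parallel to $w$ in a set of diameter at most $2\beta_k^{-4}t_k$. By Fubini's theorem in $u_j+W_j$, it contains $v_j$ with probability at most $K\beta_k^{-4}$.

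Since $\sum_k\nu_k\beta_k^{-2}<\infty$, the sum of $\nu_k\beta_k^2$ over the iterations with (E1) or (E2) has finite expectation. It is therefore finite almost surely.

For (E3), fix a run. By (A2) and Proposition~\ref{class}(a) for $\dist_C$, the map $F$ is Dini-semismooth at $\bar x$, and $\|A_y(\bar x)\|=D_F(y)$. Because $t_{k+1}\le t_k/2$, the sum of $t_k^{-n-1}$ over all $k$ with $2K_2t_k\ge\|y-\bar x\|$ is at most $K\|y-\bar x\|^{-n-1}$. By \eqref{near}, for $k_1$ large enough,
\[
\sum_{k\ge k_1\text{ admitted}}\frac{\psi_k(\bar x)}{t_k}
\le K\sum_{k\ge k_1}t_k^{-n-1}\int_{B_{2K_2t_k}(\bar x)}D_F(y)\,dy
\le K\int_{B_{2K_2t_{k_1}}(\bar x)}\frac{D_F(y)\,dy}{\|y-\bar x\|^{n+1}}<\infty .
\]
Hence the sum of $\nu_k\beta_k^2$ over the iterations with (E3) is finite as well. The sequence $\nu_k\beta_k^2$ is decreasing and is equivalent to $(\log^2k)/k$, which gives the claim.
\end{proof}

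\begin{lemma}\label{good}
Fix a run. If $k$ is large enough, admitted and not exceptional, then iteration $k$ does not use Step 3, and $\|F(c_{k+1})\|\le t_{k+1}$.
\end{lemma}

\begin{proof}
We drop the index $k$ from $t_k,\nu_k,\beta_k,\gamma_k$ and write $t_+=t_{k+1}$. For large $k$ we have $t_+=\nu\gamma^{-6n-3}t$, so $t_+=o(\sqrt\nu\,t)$ and $t_+=o(\gamma^2t)$. For every $j$ at which a sample is drawn, the points $u_j,v_j,y_j$ are within $Kt$ of $\bar x$, by (e) and \eqref{near}. Since (E1) and (E3) fail, \eqref{inex} gives
\begin{equation}\label{cut}
\|\hat A_{y_j}(\bar x)\|\le\gamma^{-2n-1}\nu\beta^2t+K\nu t\le K\gamma^{-2n-2}\nu t .
\end{equation}

\emph{The spaces $u_j+W_j$ pass close to $\bar x$.} Write $u_j-\bar x=a_j+b_j$, with $a_j\in W_j$ and $b_j\perp W_j$. Thus $b_0=0$. In (d) we have
\[
\hat A_{y_j}(u_j)=Ma_j+e_j,\qquad e_j:=\hat A_{y_j}(\bar x)+\hat V(y_j)b_j .
\]
With $H=M^TM+\nu I_n$, equation \eqref{sub} becomes
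\begin{equation}\label{id}
a_j+d=H^{-1}(\nu a_j-M^Te_j+r).
\end{equation}
The subspace $W_j\cap W_{j+1}^\perp$ is invariant under $H$, and the eigenvalues of $H$ on it exceed $\gamma^4$. Therefore
\[
\|b_{j+1}\|\le\|b_j\|+\gamma^{-4}(K\nu t+\Lambda\|e_j\|).
\]
By \eqref{cut} and induction, $\|b_j\|\le K\gamma^{-2n-2-4j}\nu t$. As $j\le n$, all the vectors $b_j$ and $e_j$ that arise satisfy
\begin{equation}\label{small}
\|b_j\|\le K\gamma t_+,\qquad\|e_j\|\le K\gamma t_+ .
\end{equation}

\emph{Step 3 is not used.} If $W_{j+1}=W_j$ in (e), then $\|M\|\le\gamma^2$. We have
\[
\hat F(y_j)=e_j+M(v_j-\bar x)+\hat V(y_j)(y_j-v_j),
\]
so $\|\hat F(y_j)\|\le K\gamma^2t\le\gamma t$. But then the iteration would have left through (c).

Suppose next that $\|u_{j+1}-c_k\|>Rt$. Then Step 3 produces $c_{k+1}$. By Lemma~\ref{search}, \eqref{adm}, and \eqref{tail} at the index $k+1$,
\[
\|c_k-\bar x\|\le35\Lambda^2t+(5\Lambda+K_1)t_+\le36\Lambda^2t .
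\]
On the other hand, $\|H^{-1}\|\le1/\nu$ and $\|H^{-1}M^T\|\le1/(2\sqrt\nu)$. So \eqref{id} and \eqref{small} give, for each $i\le j$,
\[
\|u_{i+1}-\bar x\|\le\|b_i\|+\|a_i\|+\frac{\|e_i\|}{2\sqrt\nu}+t\le\|u_i-\bar x\|+2t .
\]
Hence $\|u_{j+1}-c_k\|\le(72\Lambda^2+2n)t<Rt$, a contradiction.

\emph{The new residual is small.} If the iteration ends with $W_{j+1}=\{0\}$, then $c_{k+1}-\bar x=b_{j+1}$, and \eqref{small} gives $\|F(c_{k+1})\|\le t_+$.

Otherwise it ends in (c), with $c_{k+1}=v_j$ and $\|F(v_j)\|\le(\gamma+\nu+\Lambda\gamma^2)t\le2\gamma t$. Suppose that $\|F(v_j)\|>t_+$. We show that (E2) occurs. Put $s=\|v_j-\bar x\|$ and $\alpha=1/(5\Lambda+K_1)$. By \eqref{lam}, and \eqref{tail} at the index $k+1$,
\[
t_+/\Lambda<s\le\|F(v_j)\|/\alpha\le K\gamma t .
\]
Since (E3) fails,
\[
\psi_k(v_j)\le\psi_k(\bar x)+\Lambda s\le(\nu\beta^2+K\beta^{-6})t\le\beta^{-5}t .
\]
The component of $v_j-\bar x$ orthogonal to $W_j$ is $b_j$, and $\|b_j\|\le K\gamma s$ by \eqref{small}. So there is a unit vector $w\in W_j$ with $\|v_j-\bar x-sw\|\le K\gamma s$, and then $\|F(\bar x+sw)\|\ge(\alpha-K\gamma)s$. Both $s$ and $t$ tend to zero as $k\to\infty$. Proposition~\ref{class}(b) therefore yields $\|F(\bar x+tw)\|\ge\alpha t/2$ for large $k$. It follows that
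\[
\|F(\bar x+\xi+tw)-F(\bar x+\xi)\|\ge\alpha t/4\qquad\text{whenever }\xi\perp w,\ \|\xi\|\le\alpha t/(8\Lambda).
\]
By \eqref{near}, the segments from $\bar x+\xi$ to $\bar x+\xi+tw$ lie in $\mathcal B_k$. Integrating $\|F'(y)w\|$ along them, and then over $\xi$, gives $\phi_k(w)\ge1/K\ge\beta^{-1}$. Thus (E2) occurs, a contradiction.
\end{proof}

We can now state the main result.

\begin{theorem}\label{main}
Suppose that (A0)--(A2) hold. There is $\hat\delta>0$ such that, for every $x_0\in C\cap B_{\hat\delta}(x_*)$ with $f(x_0)\ne0$, Algorithm~\ref{alg} either stops at a solution or generates a sequence $\{x_k\}\subset C$ converging to some $\bar x\in C^*$, with
\[
\|x_k-\bar x\|\le\exp\big(-k\log k+O(k\log\log k)\big).
\]
Almost surely, the first $k$ iterations make at most $\ell(\bar x)\,k+O(k/\log k)$ evaluations. In particular, \eqref{rate} holds almost surely with $\ell=\ell(\bar x)\le n$. The implied constants may depend on the run.
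\end{theorem}

\begin{proof}
If Step 1 is never left, each iteration makes one new evaluation, and Lemma~\ref{conv} gives a faster rate than claimed. Otherwise, \eqref{tail} and Proposition~\ref{proj} give $\|x_k-\bar x\|\le Kt_{k-1}$ for $k>k_0$. The first estimate follows from
\[
\log(1/q_i)\ge\log(i+32)-(36n+18)\log\log(i+32).
\]

Let $k$ be large, and suppose that neither $k-1$ nor $k$ is exceptional. Then $\|F(c_k)\|\le t_k$, by Lemma~\ref{good} if $k-1$ is admitted and by Lemma~\ref{search} if it is not. So $k$ is admitted, and by Lemma~\ref{good} it does not use Step 3. By Lemma~\ref{few}, Step 3 is almost surely used $O(k/\log^2k)$ times in the first $k$ iterations. For $i>k_0$ we have $\|F(c_i)\|/t_{i+1}\le K_0/(q_{i-1}q_i)=O(i^2)$, so each use costs $O(\log k)$ evaluations. The total cost of Step 3 is $O(k/\log k)$.

It remains to count the evaluations in Step 2. Let $\varrho$ be the least rank of a matrix in $\partial_Bf(\bar x)$. The first sample $y_0$ of iteration $k$ tends to $\bar x$. If $\varrho\ge1$, the $\varrho$-th singular value of $f'(y_0)$ is therefore bounded away from zero for large $k$, and so is that of $\hat V(y_0)$. Since $\gamma_k\to0$, we get $\dim W_1\le n-\varrho$ for large $k$. At most $\dim W_1$ evaluations follow the first one, so Step 2 makes at most $\ell(\bar x)$ evaluations.

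Finally, accuracy $\varepsilon$ is reached at an index $k\le(1+o(1))\log(1/\varepsilon)/\log\log(1/\varepsilon)$. This gives \eqref{rate}.
\end{proof}

In the setting of \cite{OO}, sampling is never activated. The argument is the standard one \cite{KYF,GGO}, with a residual bound of the type used in \cite{FSW}.

\begin{theorem}\label{smooth}
Suppose that (A0) holds, that (H1) and (H2) hold near $x_*$ with $p\in(0,1]$, and that $\sigma\le2p$. If $x_0\in C$ is close enough to $x_*$, then Algorithm~\ref{alg} never leaves Step 1. It stops at a solution or converges to one with Q-order $1+\sigma/2$.
\end{theorem}

\begin{proof}
Here the implied constants depend only on $L,\tau,\omega,p$. The solution $\bar d$ of \eqref{lm} with $r_k=0$ minimizes $\|f(x_k)+V_kd\|^2+\mu_k\|d\|^2$. Comparing it with the step to a nearest solution, (H1) and (H2) show that the minimum is $O(\mu_k\rho_k^2)$. Also $\|d_k-\bar d\|\le\rho_k$ and $\|V_k(d_k-\bar d)\|\le\sqrt{\mu_k}\rho_k/2$.

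Hence $\|d_k\|=O(\rho_k)$ and, by (H1) and (H2) again, $\dist_{C^*}(x_k+d_k)=O(\rho_k^{1+\sigma/2})$. Proposition~\ref{proj} gives $\|z_k-x_k\|=O(\rho_k)$ and $\|f(z_k)\|=O(\rho_k^{1+\sigma/2})$. Since $\Lambda\to\infty$ as $x_0\to x_*$, the test \eqref{test} always holds, and Lemma~\ref{conv} applies.
\end{proof}

\begin{remark}
The projection tolerance in \cite{OO} is $\theta_k^2\|d_k\|^2$, with $\theta_k$ only bounded. This does not suffice for an order greater than one, which is why Step 1 uses a smaller tolerance. Indeed, let $f(x)=x$, $C=[0,\infty)$, $r_k=0$ and $\theta_k\equiv\theta_0\in(0,1)$. Once $\mu_k\le\theta_0$, the point $x_{k+1}=\theta_0x_k/(1+\mu_k)$ is an admissible inexact projection, and the convergence is only linear.
\end{remark}

\begin{remark}
Assumptions (A0)--(A2) allow plateaus arbitrarily close to $x_*$, so some search is needed. Let $\chi:\R^2\to[0,1]$ be smooth, supported in $[-\frac14,\frac14]^2$ and equal to one near the origin. Take $C=\R^2$ and
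\[
f(a,b)=b-\sum_{j\ge1}(b-4^{-j})\,\chi(2^ja-1,\,4^jb-1).
\]
This function is Lipschitz, vanishes for $b=0$, and satisfies $|f(a,b)|\ge\frac45|b|$. At the origin $D_f(y)=O(\|y\|^2)$, and near the other zeros $f$ is linear. Yet $f$ is a nonzero constant near each point $(2^{-j},4^{-j})$, where the exact Levenberg--Marquardt step vanishes. The proofs use only the conclusions of Lemma~\ref{search}, so Step 3 may be replaced by any cheaper routine that satisfies them.
\end{remark}

\section{Optimality of the rate}\label{s4}

In this section, a \emph{method} is any measurable rule which, after $k$ evaluations, produces an approximation $x_k$ and the next evaluation point $y_{k+1}$. It may use all previous answers and a random seed. As before, $N(\varepsilon)$ is the least $k$ with $\dist_{C^*}(x_k)\le\varepsilon$.

\begin{theorem}\label{lower}
Let $1\le\ell\le n$ and $C=\R^n$. For every method there is a Lipschitz map $f:\R^n\to\R^{n-\ell+1}$ with convex components, together with a selection $V(\cdot)$, that has the following properties. The map has a unique zero $x_*$, it satisfies (A0)--(A2) for every $\delta$ with $\omega=1/(2\sqrt\ell)$, and $\ell(x_*)=\ell$. Almost surely,
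\[
N(\varepsilon)\ge(\ell-o(1))\,\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\qquad(\varepsilon\to0).
\]
\end{theorem}

\begin{proof}
\emph{The instances.} For $j\ge0$, put
\[
\lambda_j=\frac12+\frac1{2\log(j+3)},\qquad\kappa_j=2(j+4)\log^2(j+4),\qquad\varepsilon_j=2^{1-j}\kappa_j .
\]
Then $\frac12<\lambda_j<1$ and $\lambda_j-\lambda_{j+1}\ge1/\kappa_j$. For $a\in[0,1)^\ell$ and an integer $j$, let $a^j=2^{-j}\lfloor2^ja\rfloor$ be the componentwise binary truncation. It is zero for $j\le0$. Define
\[
g_a(z)=\sup_{j\ge0}\big\{\lambda_j\|z-a^j\|_\infty-2^{-j}\big\},\qquad f_a(z,z')=(g_a(z),z'),\qquad (z,z')\in\R^\ell\times\R^{n-\ell}.
\]
The $j$-th term lies between $\lambda_j\|z-a\|_\infty-2^{1-j}$ and $\lambda_j\|z-a\|_\infty$. So $g_a$ is convex and Lipschitz, and
\[
\tfrac12\|z-a\|_\infty\le g_a(z)\le\|z-a\|_\infty .
\]
This gives (A0)--(A2) with $x_*=(a,0)$.

If $\|z-a\|_\infty>\varepsilon_j$, the $j$-th term exceeds all later ones. Hence, near any $z\ne a$, the function $g_a$ is a maximum of finitely many pieces $\pm\lambda_j(z_i-a^j_i)-2^{-j}$. Their gradients have norm at least $1/2$, so $\ell(x_*)=\ell$. Let $V$ use the first active piece in the lexicographic order of $(j,i,\pm)$, and the zero subgradient at $z=a$. We call $j$ the \emph{level} of the answer. The answer is determined by the evaluation point and the selected piece. Moreover,
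\begin{equation}\label{level}
\text{an answer of level }j\ge1\text{ at }(z,z')\text{ implies }\|z-a\|_\infty\le2^{2-j}\kappa_j .
\end{equation}

\emph{Counting the answers.} Fix the seed and a large integer $J$, and put $\Delta=\lceil\log_2(8\kappa_J)\rceil$. We count the sequences of $k$ answers, all of level at most $J$, that occur as $a$ varies. Let $J_s$ be the highest level among the first $s$ answers, with $J_0=0$. There are at most $\binom{J+k}{k}$ sequences $J_1\le\dots\le J_k$. Fix one of them. Suppose that the first $s-1$ answers and the vector $a^{J_{s-1}-\Delta}$ are given. Then $y_s$ is determined.

If $J_s=J_{s-1}$, then $a^{J_s-\Delta}$ is already given. Otherwise the $s$-th answer has level $J_s$, and \eqref{level} confines $a$ to a known cube of side at most $2^{\Delta-J_s}$. This leaves at most $2^\ell$ values for $a^{J_s-\Delta}$.

This vector determines all pieces of level at most $\max\{J_s-\Delta,0\}$. So there is at most one possible answer of such a level. For any other answer, there are at most $\Delta$ choices of $j$ and $2\ell$ choices of $(i,\pm)$. By \eqref{level}, there are then at most $8\kappa_J+2$ choices of $a_i^j$. By induction on $s$, the number of sequences is at most
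\[
\binom{J+k}{k}\Gamma_J^k,\qquad\Gamma_J:=2^\ell\big(1+2\ell\Delta(8\kappa_J+2)\big)=J^{1+o(1)} .
\]

\emph{Conclusion.} Let $T_J$ be the least $k$ such that the first $\ell$ coordinates of $x_k$ or of $y_{k+1}$ are within $\varepsilon_J$ of $a$ in the maximum norm. If $T_J=k$, the first $k$ answers have level at most $J$, and they determine $x_k$ and $y_{k+1}$. Fix $\eta\in(0,1)$ and put $k_J=\lfloor(1-\eta)\ell J/\log_2J\rfloor$. Then
\[
|\{a:\ T_J\le k_J\}|\le(k_J+1)\binom{J+k_J}{k_J}\Gamma_J^{k_J}\cdot2(2\varepsilon_J)^\ell\le2^{-\eta\ell J+o(J)} .
\]
Here the binomial coefficient is $2^{o(J)}$, because $k_J=o(J)$. By the Borel--Cantelli lemma, and letting $\eta\downarrow0$ along a sequence, $T_J\ge(\ell-o(1))J/\log_2J$ for almost every $a$.

For small $\varepsilon$, let $J$ be the largest integer with $\varepsilon_J\ge\varepsilon$. Then $N(\varepsilon)\ge T_J$ and $J\sim\log_2(1/\varepsilon)$. This proves the asserted bound for each seed and almost every $a$. By Fubini's theorem, for almost every $a$ it holds for almost every seed.
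\end{proof}

\begin{remark}
Replacing $f_a$ by $x\mapsto\theta f_a(x/\theta)$, with $\theta>0$ small, puts the solution arbitrarily near the origin and changes neither $L$ nor $\omega$. A good starting point therefore does not help. In particular, no method has an R-order greater than one, per evaluation, under (A0)--(A2). The faster rates of \cite{CD,OO} cannot extend to this class.
\end{remark}

\section{Conclusions}\label{s5}

For constrained equations that satisfy an error bound on the feasible set and the integrability condition \eqref{dini}, the optimal asymptotic number of evaluations is $(\ell+o(1))\log(1/\varepsilon)/\log\log(1/\varepsilon)$. A sampled inexact Levenberg--Marquardt method with feasible inexact projections attains it. The case $m=1$, $\ell=n$ gives the exact asymptotic cost of minimizing a convex function with sharp growth and known optimal value.

The results are asymptotic. One pass of the search may cost a number of evaluations exponential in $n$, the lower-order terms are large, and we have not tested the method numerically. We do not know whether a deterministic method can attain the same leading constant.

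\end{document}
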